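# Quantum Annealing of Lattice Spin Glasses with Continuous Couplings: Superpolynomial Time for Generic Schedules and a U-Shape Law for Success Probabilities

Claude

*Autonomous unpublished manuscript*

*Abstract.* Quantum annealers are benchmarked by their probability of finding ground states of random Ising instances on lattices. This paper studies that probability for coherent annealing with a transverse field that vanishes like a power at the end of the run. The first part concerns Chimera graphs and cubic lattices of any dimension at least two, with $b$ spins and independent couplings whose densities are bounded below near zero. We show that a generic schedule, meaning almost every member of a family of arbitrarily small smooth changes of the annealing speed, has mean success probability at most $\exp(-b^{c})$ for all polynomial annealing times. The mean residual energy per spin, averaged over this family, decays more slowly than every power of the annealing time. If qubits are broken independently with any fixed positive probability, both conclusions hold with no change of speed. The second part concerns the shape of success probability histograms. On a fixed graph, conditionally on all couplings but one, we derive a U-shaped limit law for slow quantum annealing when the two competing ground states are at Hamming distance at least four. Its exponent is an explicit function of that distance. In the same setting, slow simulated annealing asymptotically has no success probabilities below one half.

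*Key words and phrases:* Quantum annealing, Edwards–Anderson model, Chimera graph, ground state success probability, residual energy, Landau–Zener transition, Hamming distance.

## 1. INTRODUCTION

Quantum annealing searches for a ground state of an Ising model by slowly removing a transverse field (Kadowaki and Nishimori, 1998). Its standard benchmark draws random couplings on a lattice, such as the Chimera graph of the D-Wave devices, and records how often each instance is solved (Boixo et al., 2014 and Rønnow et al., 2014). Wang, Wu and Zou (2016) analyzed such data statistically. They found bimodal histograms for the device, U-shaped histograms for two Monte Carlo models of it and unimodal histograms for simulated annealing (SA), and they linked the U-shape to large Hamming distances between ground and excited states. Their open problems ask for bounds on the success probability of quantum annealing and for the cause of these shapes.

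Behind the first problem lies the question of whether quantum annealing solves a typical lattice spin glass in polynomial time. Santoro et al. (2002) argued heuristically that a cascade of avoided level crossings makes the residual energy decay only logarithmically. Numerical and renormalization studies of random transverse-field models include Caneva, Fazio and Santoro (2007) and Kovács, Shah and Juhász (2026). In contrast, King et al. (2023) observed power-law decay on a device. Bernaschi et al. (2024) found numerically that, for the two-dimensional $\pm1$ spin glass, the relevant gap at the critical point closes only algebraically, and they left open the remaining passage to zero field; see also Brodoloni et al. (2026). Crossings at weak field were proposed as an obstacle by Amin and Choi (2009), Altshuler, Krovi and Roland (2010) and Farhi et al. (2011), and their role in random instances was examined by Knysh and Smelyanskiy (2010) and Knysh (2016). Rigorous obstructions are known for designed instances (Reichardt, 2004) and for short evolutions (Moosavian, Kahani and Beigi, 2022). We know of no rigorous result that excludes polynomial annealing times for a random spin glass on a lattice of dimension two or more.

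A small gap would not settle the question, because an annealer can leave the ground state and return to it, possibly by interference (Somma, Nagaj and Kieferová, 2012 and Werner et al., 2026). A proof has to address the actual dynamics, and there is no rigorous description of the state that emerges from the spin glass transition.

The first part of this paper gives a negative answer that does not need such a description. For continuous couplings and generic schedules, we prove that the success probability is stretched-exponentially small at all polynomial times. We also prove that the residual energy per spin, averaged over the schedules, has no power-law decay. The results include the square lattice, whose ground states can be computed classically in polynomial time (Barahona, 1982). On lattices with randomly broken qubits they hold without the genericity requirement.

The second part addresses the shape problem. Boixo et al. (2014) attributed hard instances to avoided crossings, Smolin and Smith (2014) stressed the role of deterministic dynamics, and Mehta et al. (2022) related computed gap distributions to success probabilities through the Landau–Zener formula. On a fixed graph, with one coupling random, we prove an explicit U-shaped limit law, and we show that slow SA cannot produce its left arm.

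Several ingredients are borrowed. The weak-field crossing mechanism comes from the papers above. The local Schrieffer–Wolff transformation follows Datta et al. (1996) and Bravyi, DiVincenzo and Loss (2011), and its use to freeze a nonresonant region is in the spirit of De Roeck and Huveneers (2014). Random evolution times were used by Boixo, Knill and Somma (2009) to design algorithms. What is new is an argument, run backward in time, that turns these tools into a bound valid for every state entering the last stretch of the anneal.

The paper is organized as follows. Section 2 describes the model. Section 3 treats large lattices, and Section 4 treats histogram shapes. Section 5 discusses limitations and open problems. The proofs are collected in the Appendix.

## 2. A BRIEF BACKGROUND

### 2.1 Notation

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a finite simple graph with $b$ vertices. A configuration $s\in\{\pm1\}^{\mathcal V}$ has energy
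$$H_I(s)=-\sum_{(i,j)\in\mathcal E}J_{ij}s_is_j .$$
We also write $H_I$ for the diagonal matrix with these entries, and we set $H_X=-\sum_j\sigma_j^x$. For $F\subset\mathcal V$, let $s^F$ be $s$ with the spins in $F$ reversed, and let $\partial F$ be the set of edges with exactly one end in $F$. The *even sector* consists of the vectors fixed by the reversal of all spins.

### 2.2 Quantum Annealing

With annealing time $t_f$ and rescaled time $u\in[0,1]$, the state solves
$$i\psi'(u)=t_f\,w(u)\{A(u)H_X+B(u)H_I\}\psi(u),\tag{2.1}$$
starting from the ground state of $H_X$. It stays in the even sector. The usual model has $w\equiv1$. We assume the following throughout.

CONDITION S. $A(u)=(1-u)^\kappa A_0(u)$ for an integer $\kappa\ge1$. The functions $A_0$ and $B$ are in $C^2[0,1]$, $A_0>0$ on $[0,1]$, $B(0)=0$, and $B>0$ on $(0,1]$. None of these depends on $b$ or $t_f$.

The linear schedule has $\kappa=1$. Schedule (3.6) of Wang, Wu and Zou (2016) has $\kappa=2$, once we discard the final interval on which $A=0$ and no probabilities change.

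Measuring $\psi(1)$ gives a configuration $s$. The *success probability* $p$ is the probability that $s$ minimizes $H_I$. The *residual energy* $\mathcal R$ is the mean of $H_I(s)-\min H_I$ over this measurement.

### 2.3 Generic Schedules

Fix an integer $r\ge3$, a number $\eta\in(0,1]$ and a smooth nonzero function $\chi$ supported in $(0,1)$, with $0\le\chi\le1$. Let
$$w(u)=1+\eta\sum_{n\ge1}2^{-rn}\sum_{l=0}^{2^n-1}\xi_{nl}\,\chi(2^nu-l),\tag{2.2}$$
where the $\xi_{nl}$ are independent, uniform on $[-1,1]$ and independent of the couplings. Every realization satisfies $|w-1|\le1/7$, $w(1)=1$ and $\|w-1\|_{C^{r-1}}\le C\eta$.

The factor $w$ is a change of clock. The annealer follows the same path of Hamiltonians at a slightly different speed, and an adiabatic run stays adiabatic. The function $w$ is drawn once, after which (2.1) is a deterministic unitary evolution. By a *generic schedule* we mean $(wA,wB)$ for almost every $w$.

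## 3. SUCCESS PROBABILITY ON LARGE LATTICES

In this section $\mathcal G$ is either the $L\times L$ Chimera graph or a cube of side $L$ in the integer lattice of a fixed dimension at least two.

CONDITION J. The couplings are independent with uniformly bounded second moments. For some $f_0,J_0>0$, each has a density that is at least $f_0$ on $[-J_0,J_0]$.

This covers the Gaussian Edwards–Anderson model and uniform couplings on $[-1,1]$. It also covers any prescribed $\pm1$ instances with added Gaussian errors of fixed variance, where success refers to the perturbed instance.

### 3.1 Intact Lattices

THEOREM 1. *Assume Conditions S and J, and let $w$ be given by (2.2). Let $E$ denote expectation over the couplings and $w$.*

(a) *For every $\varepsilon>0$ there are $t_0$ and $b_0$ such that*
$$E\,\mathcal R/b\ \ge\ t_f^{-\varepsilon}\qquad\text{for all }t_f\ge t_0,\ b\ge b_0 .$$

(b) *For every $K>0$ there is $c>0$ such that, for all large $b$,*
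$$E\sup_{0\le t_f\le b^K}p\ \le\ \exp(-b^c).\tag{3.1}$$
*Moreover, almost every fixed $w$ has the following property: for every $K$, (3.1) holds for some $c>0$ and all large $b$ with the expectation taken over the couplings alone.*

The supremum in (3.1) allows $t_f$ to be tuned to the instance. Hence, for a generic schedule, the time to solution $\inf_{t_f\ge1}t_f/p$ exceeds any given power of $b$ with probability tending to one. Since $\eta$ and $r$ are arbitrary, every schedule satisfying Condition S is a limit, in any prescribed $C^m$ norm, of reparametrizations that fail in this way. Part (a) holds uniformly in $b$, so it applies in the thermodynamic limit.

The next consequence does not involve $w$.

COROLLARY 1. *Assume Conditions S and J. For every $K>0$, with probability tending to one, the minimum over $u$ of the even-sector gap of $A(u)H_X+B(u)H_I$ is less than $b^{-K}$.*

The proof of Theorem 1 uses small regions that we call traps. A trap contains a droplet of $D$ spins with two nearly degenerate orientations, and quantum fluctuations favor the wrong one until the field is very weak. Around the droplet is a shell of spins with no resonances. At weak field the shell is frozen whatever the rest of the lattice does, so the droplet becomes an autonomous two-level system.

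We then run the anneal backward from the ground state. Each trap splits into a superposition at its own crossing, and its relative phase depends on the later values of $w$. The state that arrives from earlier times does not depend on these values, so it cannot match many such phases. A block is a suitable trap with probability at least $t_f^{-O(1/D)}$, and $D$ can be as large as we wish.

### 3.2 Lattices with Broken Qubits

Real devices have inoperative qubits. In the data of Wang, Wu and Zou (2016), 108 of 128 qubits were working.

THEOREM 2. *Assume Conditions S and J and take $w\equiv1$. Delete each vertex of the lattice with a fixed probability in $(0,1)$, independently of the other vertices and of the couplings. Then Theorem 1(a) and (3.1) hold, with $E$ the expectation over couplings and deletions and $b$ the number of vertices before deletion.*

Here some traps are disconnected from the rest of the graph, so their whole evolution can be computed.

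## 4. SHAPE PATTERNS FOR GROUND STATE SUCCESS PROBABILITY

Now let $\mathcal G$ be a fixed connected graph, and let $e=(i,j)$ be an edge that is not a bridge. Fix all couplings other than $J_e$. For almost every choice of them, $H_I$ has unique minimizers $\pm\sigma^+$ among configurations with $s_is_j=1$, and unique minimizers $\pm\sigma^-$ among those with $s_is_j=-1$. Neither depends on $J_e$, and their energies agree at exactly one value $J_e=J^*$. Let $D$ be the smaller of the Hamming distances from $\sigma^+$ to $\sigma^-$ and to $-\sigma^-$. This is the size of the critical droplet of $e$ (Newman and Stein, 2001). Let $J_e$ be random, with a compactly supported density that is continuous and positive at $J^*$.

### 4.1 Quantum Annealing

THEOREM 3. *Assume Condition S and take $w\equiv1$. For Lebesgue almost every choice of the other couplings with $D\ge4$, there is $C_0\in(0,\infty)$ such that*
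$$\lim_{t_f\to\infty}t_f^{\alpha}\,P(p\le x)=C_0\{-\log(1-x)\}^{\alpha},\qquad 0<x<1,\tag{4.1}$$
*where*
$$\alpha=\frac{2\kappa}{2\kappa(D-1)+1}.$$

The right side of (4.1) has density proportional to
$$\frac{\{-\log(1-x)\}^{\alpha-1}}{1-x}.$$
This density is unbounded at both ends, decreases up to $x=1-e^{\alpha-1}$ and increases afterward. So the limiting histogram is U-shaped, and the graph and couplings affect its shape only through $D$. Its right arm has infinite mass because most instances have $p$ near one.

For fixed $0<x<x'<1$, the limiting ratio of $P(x<p\le x')$ to $P(p\le x)$ is of order $1/D$. A large Hamming distance therefore empties the middle of the histogram, and it also makes the unsolved fraction $t_f^{-\alpha}$ decay slowly. This agrees with the association that Wang, Wu and Zou (2016) observed in their Monte Carlo data.

### 4.2 Simulated Annealing

Suppose that a sweep at inverse temperature $\beta>0$ is an irreducible aperiodic Markov kernel, continuous in $\beta$ and the couplings, with the Boltzmann distribution as its stationary law. Heat-bath sweeps are an example. Let $p_{SA}$ be the success probability after sweeps at $0<\beta_1\le\dots\le\beta_n$, from any initial law.

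THEOREM 4. *Consider a sequence of cooling schedules with $\beta_1\le1$, $\beta_n\to\infty$ and $\max_k(\beta_{k+1}-\beta_k)\to0$. For almost every choice of the other couplings,*
$$\liminf\ \inf_{J_e}\ p_{SA}\ \ge\ 1/2,$$
*where the infimum is over the support of $J_e$.*

The proof is elementary, but it identifies the source of the contrast. Near $J^*$, the Boltzmann law never prefers the state of higher energy. The transverse field does prefer it, on exactly one side of $J^*$, and this creates the left arm of (4.1).

## 5. CONCLUDING REMARKS

For continuous couplings, we have shown that generic coherent annealing schedules do not solve lattice spin glasses in polynomial time. The same weak-field crossings yield a U-shape law on fixed graphs.

The results have several limits. On an intact lattice we do not treat one prescribed schedule, since the perturbation (2.2) is what excludes an exact cancellation of phases. We do not treat exactly $\pm1$ couplings, schedules whose shape depends on $b$, or coupling to a bath. The constants deteriorate quickly with $D$, so the theorems make no numerical prediction for existing devices. Theorem 1(a) is also weaker than the logarithmic law proposed by Santoro et al. (2002). Proving that law seems to require control of typical large droplets. It would also be of interest to find an unconditional version of (4.1), and its analogs for simulated quantum annealing and spin-vector Monte Carlo.

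## APPENDIX: PROOFS

Positive constants $c$ and $C$ may depend on the schedule, the coupling laws, $r$, $\eta$, $\chi$ and the chosen droplet. They never depend on $t_f$, on the realization of $w$ or, for lattices, on $b$. Put $\Gamma(u)=A(u)/B(u)$ and $H(\Gamma)=H_I+\Gamma H_X$.

We use the adiabatic theorem of Jansen, Ruskai and Seiler (2007) in the following form. Suppose that a $C^2$ path of Hamiltonians has first and second derivatives of norm at most $N$, and a simple lowest eigenvalue with gap at least $\Delta$. If it is traversed in time $t_f$, the ground state is followed, up to a phase, with error at most $Ct_f^{-1}(N\Delta^{-2}+N^2\Delta^{-3})$.

### A.1 Reduction to Two Levels

A real matrix has *type* $(Y,F)$, with $F\subset Y$, if it acts only on the spins in $Y$ and maps each $|s\rangle$ to a multiple of $|s^F\rangle$.

LEMMA 1. *For every integer $k\ge1$ there is $\rho$ with the following property. Let $\Lambda\subset\mathcal V$, let $\Lambda^+$ be the set of vertices within distance $\rho$ of $\Lambda$, and let $\mathcal A$ be a family of sets containing $\emptyset$. Let the couplings on edges meeting $\Lambda^+$ range over a compact set on which*
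$$H_I(s^F)\ne H_I(s)\quad\text{for all }s\text{ and all }F\subset\Lambda^+,\ F\notin\mathcal A.\tag{A.1}$$
*Then there are real orthogonal matrices $U(\Gamma)$, with $U(0)=I$, such that for $0\le\Gamma\le1$,*
$$UHU^{T}=H^0+R,\qquad H^0=H_I+\sum_{n=1}^k\Gamma^nW_n,\qquad \|R\|\le C\Gamma^{k+1},\qquad\|dU/d\Gamma\|\le C .$$
*The matrices $U$, $R$ and $H^0-H$ act only on $\Lambda^+$, depend smoothly on these couplings and commute with the reversal of all spins. Each $W_n$ is a sum of symmetric terms of types $(Y,F)$ with $\operatorname{diam}Y\le\rho$ and $|F|\le n$, where $F\in\mathcal A$ whenever $Y$ meets $\Lambda$. The coefficient of $\Gamma^n$ in $U$ changes at most $n$ spins.*

PROOF. We perform $k$ conjugations. At step $n$, consider each term $W$ of order $\Gamma^n$ whose type has $Y\cap\Lambda\neq\emptyset$ and $F\notin\mathcal A$. Define an antisymmetric matrix $S$ by the entries
$$\langle s^F|S|s\rangle=\frac{\langle s^F|W|s\rangle}{H_I(s^F)-H_I(s)},$$
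with all other entries zero. Then $[S,H_I]=-W$, and $S$ acts only on $Y$ and the neighbors of $F$. Let $S_n$ be the sum of these matrices. Conjugation by $\exp(\Gamma^nS_n)$ removes the selected terms and otherwise changes only higher orders.

The commutator of terms of types $(Y,F)$ and $(Y',F')$ vanishes unless $Y$ meets $Y'$, and it has type $(Y\cup Y',F\triangle F')$. Thus terms of order $n$ change at most $n$ spins. If all terms of order at most $k$ have diameter at most $\rho'$ before a step, they have diameter at most $(k+1)(\rho'+2)$ after it. So the diameters are bounded by a function of $k$ alone, and we let $\rho$ exceed this bound by two.

The product $U$ of the $k$ exponentials acts within distance $\rho-1$ of $\Lambda$. Hence $UHU^T-H$ acts on $\Lambda^+$ and involves only the couplings in the statement. Taylor's theorem and compactness give the bounds. Every step preserves commutation with the reversal of all spins. ∎

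Let $\mathcal D$ be a set of $D\ge4$ vertices, $\sigma$ a configuration on $\Lambda$ and $\sigma'=\sigma^{\mathcal D}$. We apply Lemma 1, with $k\ge D$, in two settings.

(L) $\Lambda$ contains all vertices within distance $\rho+1$ of $\mathcal D$, $\mathcal A=\{\emptyset,\mathcal D\}$, and $\mathcal L$ is spanned by $|\sigma\rangle$ and $|\sigma'\rangle$.

(G) $\Lambda=\mathcal V$, $D\le b/2$, $\mathcal A=\{\emptyset,\mathcal D,\mathcal V\setminus\mathcal D,\mathcal V\}$, and $\mathcal L$ is spanned by $|\sigma\rangle+|{-\sigma}\rangle$ and $|\sigma'\rangle+|{-\sigma'}\rangle$.

Write $\Delta_i(s)=H_I(s^{\{i\}})-H_I(s)$, and define
$$\delta=H_I(\sigma')-H_I(\sigma),\qquad \mu=\sum_{i}\Big\{\frac1{\Delta_i(\sigma')}-\frac1{\Delta_i(\sigma)}\Big\},$$
where $i$ runs over the endpoints of edges in $\partial\mathcal D$. Neither quantity depends on the spins outside $\Lambda$.

LEMMA 2. *In setting (G), $H^0$ preserves $\mathcal L$ and acts on it as a matrix $h$. In setting (L), it preserves the tensor product of $\mathcal L$ with the space of the spins outside $\Lambda$, and acts there as $h\otimes I+I\otimes H'$. In both cases, up to a multiple of the identity,*
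$$h=\begin{pmatrix}-d/2&-v\\-v&d/2\end{pmatrix},\qquad d=\delta-\mu\Gamma^2+O(\Gamma^3),\qquad v=g\Gamma^D+O(\Gamma^{D+1}),$$
*where $d$ and $v$ are polynomials in $\Gamma$ of degree at most $k$, with coefficients smooth in the couplings. Suppose that $\delta=0$ and that reversing any nonempty proper subset of $\mathcal D$ raises the energy of $\sigma$. In (G), suppose the same for $\mathcal V\setminus\mathcal D$. Then $g>0$.*

PROOF. Invariance in (G) follows from the choice of $\mathcal A$ and the spin reversal symmetry. In (L), a term whose set $Y$ meets $\mathcal D$ has $Y\subset\Lambda$ and preserves $\mathcal L$. A term that meets $\Lambda$ but not $\mathcal D$ is diagonal and does not distinguish $\sigma$ from $\sigma'$. All other terms act outside $\Lambda$. This gives the tensor form.

The matrix $W_1$ has zero diagonal. The diagonal of $W_2$ is that of $[S_1,H_X]+\frac12[S_1,[S_1,H_I]]$, namely $-\sum_{i\in\Lambda}1/\Delta_i(s)$. This gives the expansion of $d$. Since $W_n$ changes at most $n$ spins, $v=O(\Gamma^D)$.

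Let $s$ extend $\sigma$. For $F\subset\mathcal D$, let $\omega_F$ be the coefficient of $\Gamma^{|F|}$ in $\langle s^F|U^T|s\rangle$, so that $\omega_\emptyset=1$. Compare the coefficients of $\Gamma^{|F|}$ in the $(s^F,s)$ entry of $HU^T=U^TH^0+O(\Gamma^{k+1})$. A term $W_m$ with $m\ge1$ contributes only if it reverses exactly $m$ spins of $F$, and by the choice of $\mathcal A$ this forces $F=\mathcal D$ and $m=D$. Therefore
$$\{H_I(s^F)-H_I(s)\}\,\omega_F=\sum_{i\in F}\omega_{F\setminus\{i\}}+1_{\{F=\mathcal D\}}\langle s^{\mathcal D}|W_D|s\rangle .$$
By induction, $\omega_F>0$ for every proper subset $F$ of $\mathcal D$. Taking $F=\mathcal D$ and $\delta=0$ gives $\langle s^{\mathcal D}|W_D|s\rangle<0$. In (G), reversing $\mathcal V\setminus\mathcal D$ contributes at order $D$ only when $b=2D$, and then with the same sign. ∎

LEMMA 3. *Suppose that $\mathcal G$, $\mathcal D$ and $\mathcal V\setminus\mathcal D$ are connected, that both sets have at least three vertices, and that $|\partial\mathcal D|\ge2$. At almost every point of the hyperplane $\{\delta=0\}$, we have $\mu\neq0$, and $H_I(s^F)\ne H_I(s)$ for all $s$ and all $F\notin\{\emptyset,\mathcal D,\mathcal V\setminus\mathcal D,\mathcal V\}$.*

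PROOF. The linear form $H_I(s^F)-H_I(s)$ involves exactly the couplings on $\partial F$. For the stated $F$, this set is nonempty and differs from $\partial\mathcal D$. So the form is not a multiple of $\delta$.

Write $\Delta_i(\sigma)=P_i+Q_i$ and $\Delta_i(\sigma')=P_i-Q_i$, where $Q_i$ collects the edges of $\partial\mathcal D$ at $i$ and $P_i$ the other edges at $i$. The couplings off $\partial\mathcal D$ are free coordinates on the hyperplane. The forms $P_i$ are nonzero, and they involve different edge sets for different $i$, since otherwise two vertices would form a whole side of the cut. Some vertex $i$ meets some but not all edges of $\partial\mathcal D$, so $Q_i$ is not identically zero on the hyperplane. Hence $P_i-Q_i$ is proportional to no other denominator in $\mu$. Its pole does not cancel, and the rational function $\mu$ is not identically zero. ∎

### A.2 Dynamics Near a Crossing

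Let the couplings range over a compact set on which $|\mu|$ and $g$ are bounded away from zero, and let $\delta>0$ be small. If $\mu>0$, let $\lambda$ be the unique small positive zero of $d$. If $\mu<0$, let $\lambda=(\delta/|\mu|)^{1/2}$. In both cases $\delta\sim|\mu|\lambda^2$. With $a=A_0(1)/B(1)$, put
$$\nu=2D-2+\frac1\kappa,\qquad \Theta=\frac{\pi B(1)g^2}{|\mu|\kappa a^{1/\kappa}}\;t_f\lambda^{\nu},\qquad z=\frac{\Gamma-\lambda}{\lambda^{D-1}} .$$

LEMMA 4. *Consider the evolution generated by $t_fwB\,h(\Gamma)$ on an interval $I\subset[u_1,1]$, where $w\equiv1$ or $w$ is any realization of (2.2). Take any sequence with $t_f\to\infty$, $\delta\to0$, $u_1\to1$ and $\liminf\Theta>0$.*

(a) *If $\mu<0$, or $\Theta\to\infty$, or $\inf_I|z|\to\infty$, then each eigenvector of $h$ is followed across $I$ with error $o(1)$, and it acquires its dynamical phase.*

(b) *If $\mu>0$, $\Theta\to\Theta_\infty<\infty$, and $z$ tends to $+\infty$ and $-\infty$ at the two ends of $I$, then the probability of a transition between the two eigenvectors tends to $e^{-\Theta_\infty}$.*

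PROOF. Let $\Omega=(d^2+4v^2)^{1/2}$ be the level splitting. The rotation angle $\vartheta$ of the real eigenvectors satisfies $d\vartheta/d\Gamma=(v'd-vd')/\Omega^2$, where primes denote derivatives in $\Gamma$. In the eigenbasis, with dynamical phases removed, the generator is off-diagonal with entries $\pm\dot\vartheta e^{\pm i\Phi}$. Here dots denote derivatives in $u$, and $\dot\Phi=t_fwB\Omega$. Put $Q=\dot\vartheta/\dot\Phi$. One integration by parts bounds the distance of the propagator from the identity by
$$2\sup|Q|+\operatorname{TV}(Q)+\sup|Q|\operatorname{TV}(\vartheta),$$
where TV is total variation.

By Condition S, $Q$ is the product of a function bounded in $C^1$ and
$$Q_0(\Gamma)=t_f^{-1}\Gamma^{1-1/\kappa}(v'd-vd')/\Omega^3 .$$
Since $d$ and $v$ are polynomials of bounded degree, $Q_0$ and $\vartheta$ have a bounded number of monotone pieces. Also $v>0$ for small $\Gamma>0$, so $\vartheta$ has bounded range. The error is therefore at most $C\sup|Q_0|$.

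Let $m=\max(\Gamma,\lambda)$. Then $|v'd-vd'|\le Cm^{D+1}$ and $t_f^{-1}\le Cm^\nu$. If $\mu<0$ or $|\Gamma-\lambda|\ge\lambda/2$, then $\Omega\ge cm^2$, and so $|Q_0|\le Cm^{3D-6}\to0$. Otherwise $\Omega\ge c\lambda^D(1+|z|)$, and
$$|Q_0|\le C\Theta^{-1}(1+|z|)^{-3}.$$
This proves (a).

For (b), the same bounds show that the part of $I$ with $|z|\ge Z$ contributes an error $O(Z^{-3})+o(1)$. Pass to a subsequence along which $\mu$ and $g$ converge. On $|z|\le Z$, use $z$ as time, and note that $|\dot\Gamma|\sim\kappa a^{1/\kappa}\lambda^{1-1/\kappa}$ and $w\to1$. Up to the direction of time, the generator converges uniformly to
$$\frac{\Theta_\infty\mu}{\pi g^2}\begin{pmatrix}\mu z&-g\\-g&-\mu z\end{pmatrix}.$$
For a generator with diagonal entries $\pm\mu_1z$ and off-diagonal entries $g_1$, the transition probability over the whole line is $\exp(-\pi g_1^2/\mu_1)$ (Zener, 1932). Here it equals $e^{-\Theta_\infty}$. Let $Z\to\infty$. ∎

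Because the sequences are arbitrary, the errors in Lemma 4 are uniform over the parameters allowed there. The lemma applies equally to backward evolution.

LEMMA 5. *Fix a connected graph and take $w\equiv1$. Let the couplings tend to a point at which the ground states are exactly $\pm\sigma$ and $\pm\sigma^{\mathcal D}$, with $4\le D\le b/2$, and at which the conclusions of Lemma 3 hold. Suppose that $\delta>0$, $t_f\to\infty$ and $\liminf\Theta>0$. If $\mu<0$ or $\Theta\to\infty$, then $p\to1$. If $\mu>0$ and $\Theta\to\Theta_\infty<\infty$, then $p\to1-e^{-\Theta_\infty}$.*

PROOF. The even-sector gap of $H(\Gamma)$ is a continuous semialgebraic function of $\Gamma$ and the couplings. It is positive for $\Gamma>0$ by the Perron–Frobenius theorem. The Łojasiewicz inequality (Bochnak, Coste and Roy, 1998, Corollary 2.6.7) then gives an integer $m$ such that the gap is at least $c\Gamma^m$, for $\Gamma\le1$ and bounded couplings.

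Use setting (G) with $k>\max(3m,\nu)$. Put $\Gamma_1=t_f^{-1/k}$, and let $\Gamma(u_1)=\Gamma_1$. The adiabatic error on $[0,u_1]$ is at most $Ct_f^{-1}\Gamma_1^{-3m}\to0$. The two lowest even eigenvalues of $H^0(\Gamma_1)$ are those on $\mathcal L$, and $\|R(\Gamma_1)\|=o(\Gamma_1^m)$. Hence $U\psi(u_1)$ is within $o(1)$ of the lower eigenvector of $h$, up to a phase.

On $[u_1,1]$, the vector $U\psi$ has generator $t_fB(H^0+R)+i\dot UU^T$. Dropping $R$ and the last term costs at most $C(t_f\Gamma_1^{k+1}+\Gamma_1)\to0$. At $u=1$ we have $U=I$, and the lower eigenvector of $h$ is the even ground state. Now apply Lemma 4, noting that $\lambda=o(\Gamma_1)$ when $\Theta$ is bounded. ∎

### A.3 Proof of Theorem 1 and Corollary 1

*Step 1: The blocks.* Let $\mathcal D$ be a cube of sites, or a square of unit cells in the Chimera graph. Take its size $D\geq4$ so large that $\nu>2r+5$, and also $\nu>5/\varepsilon$ for (a) and $\nu\ge6K$ for (b). Let $k=2D$. Let $\Lambda$ be a concentric cube as in setting (L), and let $\sigma\equiv1$ on $\Lambda$. For large $b$, the interior of the lattice contains at least $cb$ disjoint and nonadjacent translates of $\Lambda^+$. We call them blocks. Their couplings are independent.

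Both $\mathcal D$ and $\Lambda\setminus\mathcal D$ are connected, so we can choose a spanning tree of each. Consider the open set of block couplings in which every tree edge has coupling in $(J_0/2,J_0)$, while the absolute values on all other edges meeting $\Lambda^+$ sum to less than $J_0/4$.

On this set, the positivity hypothesis of Lemma 2 holds. If a configuration violates a tree edge, then reversing one of the two subtrees lowers the energy by at least $J_0/2$. Consequently, for $0<\delta\le J_0/2$:

(P) *Every configuration whose restriction to $\Lambda$ is not $\pm\sigma$ can be lowered in energy by at least $\delta$, by changing spins in $\Lambda$ only.*

By Lemma 3, the open set contains a point with $\delta=0$ at which (A.1) holds and $\mu\neq0$. Changing the signs of the couplings on $\partial\mathcal D$ changes the sign of $\mu$, so we may assume $\mu>0$. Fix a compact neighborhood $\mathcal K$ of this point, inside the open set, on which (A.1) holds and $\mu,g\ge c$.

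*Step 2: Traps.* Let $t_f$ be large. Put $\gamma=t_f^{-1/\nu}$ and $x=1-u$. Choose integer powers of two, $x_0$ and $M$, with
$$x_0\le\gamma^{1/\kappa}<2x_0,\qquad M\le\gamma^{-1}<2M .$$
Divide $x_0\le x\le2x_0$ into $4M$ dyadic cells of length $2^{-n}=x_0/(4M)$, numbered by increasing $x$. Then $2^{-n}\ge c\gamma^2$. On these cells $\Gamma\asymp\gamma$, and each cell corresponds to a range of $\Gamma$ of length of order $\gamma^2$.

For $1\le j\le M$, call a block a *trap of type $j$* if its couplings lie in $\mathcal K$, $\delta>0$, and $\Gamma$ takes the value $\lambda$ inside cell $4j-2$. A trap has $\delta\asymp\gamma^2$ and $\Theta\asymp1$. Use $\delta$ as one coordinate on $\mathcal K$. With the other coordinates fixed, the equation $d(\lambda)=0$ gives $\partial\delta/\partial\lambda\asymp\gamma$. By Condition J,
$$P(\text{a given block is a trap of type }j)\ge c\gamma^3.\tag{A.2}$$

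Let $\xi_j$ be the coefficient in (2.2) of the level-$n$ bump on cell $4j$. We condition on the couplings and on all other coefficients, and we write $E_\xi$ for expectation over $\xi=(\xi_1,\dots,\xi_M)$. The state at $x=2x_0$ does not depend on $\xi$. This is all that we use about that state.

*Step 3: One trap, backward in time.* For a trap of type $j$, evolve $|\sigma\rangle$ by its matrix $h$ from $x=0$ back to $x=2x_0$. Call the result $\tilde\phi_j$.

Outside cells $4j-3$, $4j-2$ and $4j-1$, we have $|z|\ge c\gamma^{3-D}\to\infty$, so Lemma 4(a) applies. The propagator across these three cells does not depend on $\xi$. By Lemma 4(b), its transition probability lies in $[1-q,q]$ for a constant $q<1$.

Fix a small $\epsilon>0$. For large $t_f$, uniformly in $j$, $w$ and the trap, $\tilde\phi_j$ is therefore within $\epsilon$ of a phase multiple of
$$\phi_j=a_j^-e_j^-+a_j^+e^{i\theta_j}e_j^+,\qquad \theta_j=\sum_{l\ge j}\omega_{jl}\xi_l .$$
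Here $e_j^\pm$ are the eigenvectors of $h$ at $x=2x_0$. The amplitudes satisfy $|a_j^-|^2+|a_j^+|^2=1$ and $|a_j^\pm|^2\le q$. The amplitudes and the $\omega_{jl}$ do not depend on $\xi$, because the dynamical phase $t_f\int wB\Omega\,du$ is affine in $\xi$.

On cell $4j$ we have $\Omega\ge|d|\ge c\gamma^3$. Hence
$$|\omega_{jj}|\ge c\,t_f\,2^{-(r+1)n}\gamma^3\ge c\,t_f\gamma^{2r+5}\to\infty .$$
Given $\xi_{j+1},\dots,\xi_M$, the law of $\theta_j$ modulo $2\pi$ thus has density at most $1+\pi/|\omega_{jj}|\le1+\epsilon$ with respect to the uniform law. Under the uniform law, $|\phi_j\rangle\langle\phi_j|$ has a mean that is diagonal in $e_j^\pm$, with entries at most $q$.

Now take one trap of each type. The joint density of the phases $\theta_1,\dots,\theta_M$ is at most $(1+\epsilon)^M$. So for every $T\subset\{1,\dots,M\}$,
$$E_\xi\bigotimes_{j\in T}|\phi_j\rangle\langle\phi_j|\ \le\ (1+\epsilon)^Mq^{|T|}I.\tag{A.3}$$
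For a single trap, the same argument gives the bound $(1+\epsilon)q$ times the projection onto $\mathcal L$.

*Step 4: Many traps in the full lattice.* Suppose that all $M$ types occur, and choose one trap of each. Let $U_j$, $H_j^0$ and $R_j$ come from Lemma 1, and put $U=\prod_jU_j$. The blocks are disjoint, so for $x\le2x_0$ the vector $U\psi$ has generator
$$t_fwB\Big\{H+\sum_j(H_j^0-H)\Big\}+\sum_jV_j,\qquad V_j=t_fwBR_j+i\dot U_jU_j^T .\tag{A.4}$$
The matrix $V_j$ acts only on the $j$th chosen block, and for large $t_f$,
$$\int\|V_j\|\,du\le C(t_fx_0\gamma^{2D+1}+\gamma)\le C\gamma\le\epsilon.\tag{A.5}$$

Let $s^*$ be a ground state. By (P), it equals $\pm\sigma$ on each chosen $\Lambda$. Where the sign is negative, replace $\mathcal L$ and $\phi_j$ by their spin-reversed copies.

Evolve $|s^*\rangle$ backward under (A.4), expanding in a Dyson series in the $V_j$. Group the terms by the set $S$ of indices $j$ for which $V_j$ occurs. The group $S$ has norm at most $(e^\epsilon-1)^{|S|}$. For $j\notin S$, the perturbations that occur act trivially on the $j$th trap. By Lemma 2, that trap stays in its space $\mathcal L$ and contributes the tensor factor $\tilde\phi_j$, up to a phase.

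Next write each $\tilde\phi_j$ as a phase multiple of $\phi_j$ plus an error of norm at most $\epsilon$, and regroup. The backward vector becomes
$$\sum_S\Big(\bigotimes_{j\notin S}\phi_j\Big)\otimes\Xi_S,\qquad\|\Xi_S\|\le(3\epsilon)^{|S|},$$
where $\Xi_S$ may depend on $\xi$ in any way.

Since $U=I$ at $x=0$, the amplitude $\langle s^*|\psi(1)\rangle$ is the inner product of this vector with the unit vector $\Psi=U\psi$ at $x=2x_0$. The term $S$ contributes an amount whose squared modulus is at most
$$(3\epsilon)^{2|S|}\,\Big\langle\Psi\Big|\bigotimes_{j\notin S}|\phi_j\rangle\langle\phi_j|\otimes I\Big|\Psi\Big\rangle .$$
As $\Psi$ does not depend on $\xi$, (A.3) and Minkowski's inequality give
$$\big\{E_\xi|\langle s^*|\psi(1)\rangle|^2\big\}^{1/2}\le(1+\epsilon)^{M/2}(\sqrt q+3\epsilon)^M .$$
For small $\epsilon$, the right side is at most $e^{-cM}$. Almost surely there are exactly two ground states. Using (A.2) to bound the probability that some type is missing, we obtain
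$$Ep\le2e^{-cM}+Me^{-cb\gamma^3}.\tag{A.6}$$

*Step 5: Proof of (a).* Take any single trap of type 1, and conjugate by its own matrix $U$ only. Let $\Pi^\pm$ project onto the configurations that equal $\pm\sigma$ on $\Lambda$. By Lemma 2, (A.5) and Step 3, backward evolution maps $\Pi^\pm$ to $|\phi_1^\pm\rangle\langle\phi_1^\pm|\otimes I$, with error at most $C\epsilon$ in norm. Here $\phi_1^+=\phi_1$, and $\phi_1^-$ is its spin-reversed copy.

The two copies of $\mathcal L$ are orthogonal. So the probability that the output equals $\pm\sigma$ on $\Lambda$, averaged over $\xi$, is at most $(1+\epsilon)q+C\epsilon$. For small $\epsilon$ this is at most $(1+q)/2$.

The blocks are nonadjacent, so the energy gains in (P) add over all traps. By (A.2),
$$E\mathcal R\ge c\,b\gamma^3\cdot\gamma^2=c\,b\,t_f^{-5/\nu}.$$
Since $5/\nu<\varepsilon$, this proves (a).

*Step 6: Short anneals.* Let $m_0$ be the maximum degree. Choose at least $cb$ vertices with disjoint closed neighborhoods. Call one of them weak if all its couplings are at most $\epsilon/(1+t_f)$ in absolute value. These events are independent, and each has probability at least $c(1+t_f)^{-m_0}$. Let $N$ be the number of weak vertices.

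In a ground state, each weak spin has the sign of its local field, which is almost surely nonzero. Let $\Pi$ project onto the configurations with this property. Expand (2.1) in a Dyson series in the individual edge terms at weak vertices. In each term, the weak spins are in a product of $\sigma^x$ eigenvectors, unentangled with the rest. Thus $\Pi$ multiplies the norm of each term by $2^{-N/2}$. The norms of the terms sum to at most $e^{C\epsilon N}$. For small $\epsilon$ we get $p\le2^{-N/2}$, and hence
$$Ep\le\exp\{-cb(1+t_f)^{-m_0}\}.\tag{A.7}$$

*Step 7: Proof of (b).* Use (A.7) for $t_f\le b^{1/(2m_0)}$. For $b^{1/(2m_0)}\le t_f\le b^K$ use (A.6), where $b\gamma^3\ge b^{1/2}$ and $\frac12b^{1/(2m_0\nu)}\le M\le b$. Together they give $c_1>0$ such that $Ep\le\exp(-b^{c_1})$ for every $t_f\le b^K$ and all large $b$.

We have $|\partial p/\partial t_f|\le C(b+\sum_e|J_e|)$, and this bound has mean at most $Cb$. Summing over a grid of mesh $\exp(-b^{c_1}/2)$ gives (3.1) for any $c<c_1$. The statement for almost every $w$ follows from Markov's inequality and the Borel–Cantelli lemma, applied for each integer $K$. ∎

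*Proof of Corollary 1.* Suppose that the minimum gap is at least $b^{-K}$ and that $\sum_e|J_e|\le b^2$. The realizations of $w$ are bounded in $C^2$. So for large $b$, the adiabatic theorem gives $p\ge1/2$ at $t_f=b^{3K+5}$, for every $w$. By (3.1), the probability of such couplings tends to zero. Finally, $P(\sum_e|J_e|>b^2)\to0$. ∎

### A.4 Proof of Theorem 2

Take as a block two adjacent cubes of $D$ vertices each, one of which is $\mathcal D$. With a fixed positive probability, all vertices of the block survive and all its outside neighbors are deleted. The lattice contains at least $cb$ translates for which these events are independent. On such an event, the block evolves separately from the rest of the graph.

Choose couplings on the block as in Step 1, with a spanning tree in each cube, and use setting (G). This gives a compact neighborhood $\mathcal K$ on which $\mu,g\ge c$, and all of whose points with $\delta=0$ satisfy the hypotheses of Lemma 5.

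With probability at least $c\gamma^2$, the couplings lie in $\mathcal K$, $\delta>0$ and $\gamma\le\lambda\le2\gamma$. Then $\Theta\asymp1$. By Lemma 5 and compactness, for large $t_f$ the block fails with probability at least $c$. A failure costs energy at least $\delta\asymp\gamma^2$. Therefore
$$E\mathcal R\ge cb\,t_f^{-4/\nu},\qquad Ep\le\exp(-cb\,t_f^{-2/\nu}).$$
Step 6 remains valid if we also require a weak vertex and its neighbors to survive. Take $D$ large and conclude as in Step 7. ∎

### A.5 Proof of Theorem 3

At $J_e=J^*$, the ground states are exactly $\pm\sigma^+$ and $\pm\sigma^-$. Choose signs so that $\sigma^+$ and $\sigma^-$ differ on a set $\mathcal D$ of size $D\le b/2$.

The energy changes from reversing the connected components of $\mathcal D$ are nonnegative and sum to zero. Each of these reversals therefore gives a ground state, so $\mathcal D$ is connected. The same argument applies to its complement. Since $e\in\partial\mathcal D$ is not a bridge, $|\partial\mathcal D|\ge2$. There are finitely many possible hyperplanes $\{\delta=0\}$, and each is parametrized by the couplings other than $J_e$. Thus the conclusions of Lemma 3 hold at $J^*$ for almost every choice of those couplings.

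For $J_e\ne J^*$, let $\sigma$ be whichever of $\sigma^\pm$ is the ground state, so that $\delta=2|J_e-J^*|$. Exchanging $\sigma^+$ and $\sigma^-$ changes the sign of $\mu$. Hence, near $J^*$, we have $\mu>0$ on exactly one side. Write $J_e=J^*\pm yt_f^{-\alpha}$, with the sign chosen so that this side is $y>0$. Note that $\alpha=2/\nu$ and $\lambda^2\sim\delta/|\mu|$. For fixed $y\neq0$, it follows that $\Theta\to(|y|/y_0)^{1/\alpha}$ for a constant $y_0>0$. Lemma 5 gives
$$p\to1\quad(y<0),\qquad p\to1-\exp\{-(y/y_0)^{1/\alpha}\}\quad(y>0).$$

Next, $p\to1$ along any sequence with $t_f\to\infty$, $|y|\to\infty$ and $J_e$ in its support. Indeed, we may assume that $J_e$ converges. If the limit is $J^*$, Lemma 5 applies with $\Theta\to\infty$. Otherwise the even-sector gap is bounded below on $[0,1]$, and the adiabatic theorem applies.

So for $x<1$ and large $t_f$, the set of $y$ with $p\le x$ stays bounded. Its indicator converges almost everywhere to that of the interval $(0,\,y_0\{-\log(1-x)\}^\alpha)$. Dominated convergence gives (4.1), with $C_0$ equal to $y_0$ times the density of $J_e$ at $J^*$. ∎

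### A.6 Proof of Theorem 4

Shift the energy so that $\min H_I=0$, and put $Z_\beta=\sum_se^{-\beta H_I(s)}$. Let $\pi_k$ be the law after $k$ sweeps. Fix $\beta\ge2$, and let $k_0$ be the first index with $\beta_{k_0}\ge\beta$. Then $k_0\to\infty$.

By compactness, the kernel at $\beta$ is ergodic uniformly in $J_e$. Any fixed number of the kernels ending at $k_0$ converge to it uniformly. Hence $\pi_{k_0}$ converges uniformly to the Boltzmann law at $\beta$, and
$$\pi_{k_0}\ge m\,e^{-\beta H_I},\qquad m=(1-o(1))/Z_\beta .$$

Suppose that $\pi_k\ge m\,e^{-\beta'H_I}$ for some $\beta'\le\beta_{k+1}$. Since $H_I\ge0$, we also have $\pi_k\ge m\,e^{-\beta_{k+1}H_I}$. The right side is stationary for the next sweep, so $\pi_{k+1}\ge m\,e^{-\beta_{k+1}H_I}$. By induction, each ground state has final probability at least $m$, and $p_{SA}\ge2m$.

Every configuration other than $\pm\sigma^+$ and $\pm\sigma^-$ has energy at least some $\tau>0$ that does not depend on $J_e$. Thus $Z_\beta\le4+2^be^{-\beta\tau}$. Letting $\beta\to\infty$ completes the proof. ∎
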